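# Rank Reduction Beyond the Mean Field: Global KL Guarantees at Every Rank and a Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The best rank-1 approximation of a non-negative $n\times m$ matrix in the KL divergence is its mean-field approximation, which takes $O(nm)$ time. We extend this global guarantee to higher ranks, with no assumption on the input. In time $nm\,k^{O(1)}$ we compute a positive matrix of rank at most $k$ whose divergence exceeds that of the best non-negative rank-$r$ matrix by at most $\log\bigl(1+O((r-1)\sqrt{\log(n+m)/k})\bigr)$, simultaneously for all $r$. A second polynomial-time algorithm has output rank at most $r$ and is within $(\frac12+o(1))\log r$ of the best rank-$r$ non-negative factorization, independently of $n$ and $m$. Under the Small-Set Expansion Hypothesis, the constant $\frac12$ is optimal.

## 1 Introduction

*Rank reduction* replaces a matrix by a nearby matrix of small rank. For count data, the usual measure of nearness is the KL divergence
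$$D_{KL}(\mathbf A;\mathbf B)=\sum_{ij}p_{ij}\log(p_{ij}/q_{ij}),$$
where $p$ and $q$ are $\mathbf A$ and $\mathbf B$ normalized to sum to one. Let $\mathrm{OPT}_r$ be its minimum over entrywise non-negative matrices $\mathbf B$ of rank at most $r$. Let $\mathrm{OPT}^+_r\ge \mathrm{OPT}_r$ be its minimum over non-negative matrix factorizations (NMF) of inner dimension $r$. An additive error $\log c$ in the divergence is an approximation ratio $c$ for the perplexity.

Ghalamkari and Sugiyama (2020) showed by information geometry that $\mathrm{OPT}_1$ is attained by the *mean-field approximation* $\mathrm L_1(\mathbf A)$, the normalized product of the row and column sums. The formula also appears in Ho and Van Dooren (2008) and, for tensors, in Huang and Sidiropoulos (2017). Legendre rank reduction applies it to $r$ blocks of columns, and was later extended to Tucker ranks (Ghalamkari and Sugiyama, 2021). For $r>1$ the output is optimal only for the selected blocks. Section 3.1 shows that it can miss $\mathrm{OPT}_r$ by almost $\log r$, an error that $\mathrm L_1(\mathbf A)$ itself never exceeds.

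To our knowledge, no algorithm polynomial in $r$ was known to improve this worst-case bound by a constant factor. Iterative methods for KL-NMF are local (Hien and Gillis, 2021; Lesens et al., 2026). Statistical guarantees assume that the data come from a low-rank or nearly low-rank model (Cao and Xie, 2016; Jain and Orlitsky, 2020). The general algorithms of Arora et al. (2012a) concern exact factorization and least squares, and are exponential in $r$. Related exact problems are NP-hard already at rank two (Arora et al., 2012b; Vandaele, 2026).

Our starting point is that an optimal matrix of any rank has the same mean field as the input. After division by that mean field, it lies in a known ball of a weighted trace norm, however small or large its entries are. We optimize over such matrices and reduce the rank by a random projection. A single negative entry makes the result infeasible, so the projection must be repaired. We do this either by a rank-2 shift or by squaring. As in Legendre rank reduction, the output is entrywise positive, but its factors need not be.

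Several of these tools are borrowed. Weighted trace norms come from matrix completion (Foygel et al., 2011). Random projection of a factorization is the standard route from factorization norms to approximate rank (Lee and Shraibman, 2009). Entrywise squaring is familiar from positive semidefinite rank (Fawzi et al., 2015).

Writing $N=n+m$, we prove three results.

- **A global guarantee at every rank (Theorem 1).** In time $nm\,k^{O(1)}$ we find $\mathbf B$ of rank at most $k$, with the row and column sums of $\mathbf A$, such that
$$D_{KL}(\mathbf A;\mathbf B)\le \mathrm{OPT}_r+\log\Bigl(1+C(r-1)\sqrt{\tfrac{\log N}{k}}\Bigr)\quad\text{for every }r.$$
The case $k=r=1$ is the mean-field theorem. Taking $k=r$ gives perplexity ratio $O(\sqrt{r\log N})$, and $k=O(r^2\varepsilon^{-2}\log N)$ gives ratio $1+\varepsilon$.
- **A dimension-free guarantee with no extra rank (Theorem 2).** In time polynomial in $r$ and the input size, we find a positive matrix of rank at most $r$ within $(\frac12+o(1))\log r$ of $\mathrm{OPT}^+_r$.
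- **A matching lower bound (Theorem 3).** Under the Small-Set Expansion Hypothesis, ratio $r^{1-\zeta}/\sqrt k$ is NP-hard to achieve with output rank $k$, for any fixed $\zeta>0$ and large $r$. In particular, the constant $\frac12$ in Theorem 2 is optimal.

## 2 The Rank Reduction Algorithms

This section describes the two algorithms, and Section 3 analyzes them. Logarithms are natural. We delete zero rows and columns and normalize, so that $\mathbf A=(p_{ij})$ sums to one and has positive row sums $a_i$ and column sums $b_j$. Then $\mathrm L_1(\mathbf A)_{ij}=a_ib_j$.

We represent a candidate $\mathbf B$ by its *ratio matrix* $\rho$, defined by $\mathbf B_{ij}=a_ib_j\rho_{ij}$. The two matrices have the same rank. For an $n\times m$ matrix $Z$, put
$$\mathsf M(Z)=\sum_{ij}a_ib_jZ_{ij},$$
and let $\|Z\|_2$ and $\|Z\|_*$ be the Frobenius and trace norms of $(\sqrt{a_ib_j}\,Z_{ij})$. A singular value decomposition of the latter matrix gives vectors with
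$$Z_{ij}=x_i\cdot y_j,\qquad \sum_ia_i|x_i|^2=\sum_jb_j|y_j|^2=\|Z\|_*. \tag{1}$$

### 2.1 Rank Reduction by Shifted Projection

Given the target rank $k$, let $\delta=\sqrt{C_0\log N/k}$, where $C_0$ is a large absolute constant. If $\delta>1/5$, we return $\mathrm L_1(\mathbf A)$.

Otherwise, consider symmetric $N\times N$ matrices $X$ indexed by the disjoint union of the rows and columns of $\mathbf A$. We write $X_{ij}$ for the entries of the row–column block, and apply $\mathsf M$ to that block. With $\kappa=\delta^{-1}\log(1+nm)$, define
$$\ell(z)=\begin{cases}\log(z+\delta),&z\ge0,\\ \log\delta+z/\delta,&z<0,\end{cases}\qquad s(X)=\frac1\kappa\log\Bigl(1+\sum_{ij}e^{-\kappa X_{ij}}\Bigr),$$
$$t(X)=\sum_ia_iX_{ii}+\sum_jb_jX_{jj},$$
$$F(X)=\sum_{ij}p_{ij}\,\ell(X_{ij})+1-\mathsf M(X)-s(X)-\delta\,t(X).$$
The function $s$ is a smooth measure of negativity:
$$0\le s(X)-\max\{0,-\min_{ij}X_{ij}\}\le\delta. \tag{2}$$

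**STEP1** Maximize the concave function $F$, to within $\delta$, over
$$\mathcal K=\{X\succeq0: X_{uu}\le\delta^{-2}\text{ for all }u\}.$$
Keep the solution $X$ as the Gram matrix of vectors $x_i,y_j$.

**STEP2** Draw a matrix $\Pi$ with $k-3$ rows and independent centered Gaussian entries of variance $1/(k-3)$. Set
$$\hat\rho_{ij}=\Pi x_i\cdot\Pi y_j+\delta|x_i||y_j|+s(X)+\delta .$$

**STEP3** If $\hat\rho$ is not positive, or has larger divergence than $\mathrm L_1(\mathbf A)$, return $\mathrm L_1(\mathbf A)$. Otherwise restore the row and column sums by matrix balancing and a rank-1 correction (Proposition 4). Return the better of the result and $\mathrm L_1(\mathbf A)$.

### 2.2 Rank Reduction by Squared Projection

The factor $\log N$ above pays for making all $nm$ entries positive at once. The second algorithm avoids it by fitting a square root of the ratio matrix. Let $r\ge16$, $d=\lfloor\sqrt r\rfloor$ and $\tau=3\sqrt r\log\log r$.

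**STEP1** Maximize $\sum_{ij}p_{ij}\log Z_{ij}^2$, to within $1$, subject to
$$Z_{ij}\ge1\ \text{ for all }i,j,\qquad \|Z\|_2^2\le4\sqrt r,\qquad\|Z\|_*\le\tau. \tag{3}$$

**STEP2** Factor the solution as in (1). Draw a matrix $\Pi$ with $d$ rows and independent uniform entries $\pm1/\sqrt d$.

**STEP3** Return the matrix with ratio
$$\hat\rho_{ij}=(\Pi x_i\cdot\Pi y_j)^2+|x_i|^2|y_j|^2/d .$$

## 3 Theoretical Analysis

### 3.1 The Gain over the Mean Field

The *gain* of a non-negative ratio matrix is
$$G(\rho)=\sum_{ij}p_{ij}\log\rho_{ij}-\log\mathsf M(\rho)=D_{KL}(\mathbf A;\mathrm L_1(\mathbf A))-D_{KL}(\mathbf A;\mathbf B).$$
Let $G_r$ and $G_r^+$ be the gains corresponding to $\mathrm{OPT}_r$ and $\mathrm{OPT}_r^+$. We call $\rho$ *balanced* if $\mathbf B$ has row sums $a$ and column sums $b$. In that case $\mathsf M(\rho)=1$. The first assertion below is the conservation property of Ho and Van Dooren (2008).

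**Proposition 1.** *Each of $G_r$ and $G_r^+$ is attained by a balanced matrix. Every balanced $\rho\ge0$ of rank at most $r$ satisfies $\|\rho\|_2^2\le r$ and $\|\rho\|_*\le r$. Moreover, $0\le G_r^+\le G_r\le\log r$.*

*Proof.* Both sets of normalized candidates are compact, the NMF set being a continuous image of a product of simplices. The divergence is lower semicontinuous and finite at $\mathrm L_1(\mathbf A)$, so minimizers exist. Suppose a normalized candidate has finite divergence and row sums $a'$. Rescaling its rows to $a$ keeps it in its class and lowers the divergence by $D_{KL}(a;a')$. The same holds for columns, so minimizers are balanced.

For balanced $\rho\ge0$, the Cauchy–Schwarz inequality gives
$$\Bigl|\sum_{ij}a_ib_j\rho_{ij}f_ig_j\Bigr|^2\le\sum_ia_if_i^2\sum_jb_jg_j^2$$
for all $f,g$. Hence all singular values of $(\sqrt{a_ib_j}\rho_{ij})$ are at most one, which proves both norm bounds. Finally, Jensen's inequality, (1) and Cauchy–Schwarz give $G(\rho)\le\log\sum p_{ij}|x_i||y_j|\le\log r$. The all-ones matrix has gain zero. $\square$

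Thus $\mathrm L_1(\mathbf A)$ is within $\log r$ of $\mathrm{OPT}_r$. Legendre rank reduction is no better in the worst case. Let $r$ divide $n=m$, and let $\mathbf A$ be uniform on the pairs with $i\equiv j \pmod r$, so that $G_r=\log r$. Any selection of bingos splits the columns into $r$ intervals. On an interval of length $l$, the output has ratio at most $1+r/l$. Its gain is therefore at most $\sum (l/n)\log(1+r/l)\le r^2/n$, where the sum runs over the intervals.

We will twice *shorten* a factorization $\rho_{ij}=x_i\cdot y_j\ge0$ *to length $R$*, by scaling every longer vector down to length $R$. This keeps the entries non-negative and increases neither the entries nor the rank. Since $\max\{0,\log z\}\le z^2$, it lowers $\sum p_{ij}\log\rho_{ij}$ by at most
$$R^{-2}\Bigl(\sum_ia_i|x_i|^2+\sum_jb_j|y_j|^2\Bigr). \tag{4}$$

### 3.2 Accuracy of Shifted Projection

In Propositions 2–4 and 6 we assume $\delta\le1/5$.

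**Proposition 2.** *For every $r$, $\ \max_{\mathcal K}F\ge G_r-\log(1+2\delta r)-2\delta$.*

*Proof.* Factor a balanced maximizer for $G_r$ as in (1). Put $c=1/(1+2\delta r)$, multiply all vectors by $\sqrt c$, and shorten them to length $1/\delta$. Their Gram matrix $X$ lies in $\mathcal K$ and has $X_{ij}\ge0$, so $s(X)\le\delta$. By (4) and Proposition 1,
$$\sum_{ij} p_{ij}\ell(X_{ij})\ge G_r+\log c-2cr\delta^2\ge G_r+\log c-\delta .$$
Also $\mathsf M(X)+\delta t(X)\le c+2\delta cr=1$. Substituting these bounds into $F$ proves the claim. $\square$

**Proposition 3.** *The matrix $\hat\rho$ of STEP2 has rank at most $k-1$. With probability at least $0.95$, it is positive and $G(\hat\rho)\ge F(X)-\delta$.*

*Proof.* The projected term has rank at most $k-3$, and the shift has rank at most two. We have $k-3\ge\frac12C_0\delta^{-2}\log N$. By the Johnson–Lindenstrauss lemma, with probability at least $0.95$,
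$$|\Pi x_i\cdot\Pi y_j-X_{ij}|\le\delta|x_i||y_j|\quad\text{for all }i,j .$$
On this event, (2) gives $\hat\rho_{ij}\ge X_{ij}+s(X)+\delta\ge\max\{X_{ij},0\}+\delta$. Hence $\hat\rho$ is positive and $\log\hat\rho_{ij}\ge\ell(X_{ij})$. Using $2|x_i||y_j|\le|x_i|^2+|y_j|^2$, we also get
$$\mathsf M(\hat\rho)\le\mathsf M(X)+\delta t(X)+s(X)+\delta .$$
The claim follows from $-\log z\ge1-z$. $\square$

The next step adapts the rounding of Altschuler et al. (2017) to the KL divergence.

**Proposition 4.** *Let $\rho>0$ have rank at most $k-1$ and $G(\rho)\ge0$. In $O(nm\,\delta^{-2}\log k)$ operations we can find a positive balanced matrix of rank at most $k$ and gain at least $G(\rho)-\delta$.*

*Proof.* Let $\mathbf B$ correspond to $\rho$. Rescale its columns to $b$, and let $a'$ be the resulting row sums. If $D_{KL}(a;a')\le\delta^2$, stop. Otherwise rescale the rows to $a$ and repeat. Column steps do not lower the gain, and each row step raises it by more than $\delta^2$. By Proposition 1, there are at most $\delta^{-2}\log k$ row steps.

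After stopping, multiply row $i$ by $\min\{1,a_i/a_i'\}$. By Pinsker's inequality, this lowers $\sum p_{ij}\log\mathbf B_{ij}$ by
$$\sum_{i:\,a'_i>a_i}a_i\log\frac{a_i'}{a_i}\le\sum_{i:\,a'_i>a_i}(a_i'-a_i)\le\delta .$$
The row and column sums now fall short of $a$ and $b$ by non-negative vectors $u$ and $v$ with $\|u\|_1=\|v\|_1$. If these are nonzero, add $uv^{\mathrm T}/\|u\|_1$. This restores the sums, decreases no entry, and raises the rank by at most one. $\square$

### 3.3 Running Time of Shifted Projection

In this subsection, arithmetic operations, elementary functions and Gaussian samples have unit cost. Write $C\bullet X=\sum_{uv}C_{uv}X_{uv}$. We solve STEP1 by the Frank–Wolfe method with an approximate linear oracle (Jaggi, 2013). Fast oracles of the required kind are due to Arora and Kale (2007) and Lee and Padmanabhan (2020). We include a proof because we need explicit vectors of small dimension.

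**Proposition 5.** *Let $C$ be a symmetric $N\times N$ matrix with at most $E\ge N$ nonzero entries, and let $\xi,\varphi\in(0,\frac12)$. In $E\cdot\mathrm{poly}(\xi^{-1},\log(N/\varphi))$ operations we can find $N$ vectors of length at most one and dimension $\mathrm{poly}(\xi^{-1},\log(N/\varphi))$ whose Gram matrix $Y$ satisfies, with probability at least $1-\varphi$,*
$$C\bullet Y\ge\max\{C\bullet X:X\succeq0,\ X_{uu}\le1\}-\xi\sum_{uv}|C_{uv}| .$$

*Proof.* Normalize so that $\sum|C_{uv}|=1$. It suffices to obtain error $O(\xi)$. After adding a dimension, the vectors of length at most one are exactly the averages of two unit vectors. We may therefore duplicate every index, split every entry of $C$ into four equal parts, and require $X_{uu}=1$.

Let $c_u=\sum_v|C_{uv}|$, and discard indices with $c_u=0$. The matrix $H_{uv}=C_{uv}/\sqrt{c_uc_v}$ has operator norm at most one by Cauchy–Schwarz. For a probability vector $w$ and a feasible $X$, put $X[w]_{uv}=\sqrt{w_uw_v}X_{uv}$, so that $H\bullet X[c]=C\bullet X$. Write $X=VV^{\mathrm T}$, where $V$ has unit rows. Then $X[w]=V_wV_w^{\mathrm T}$ with $V_w=\mathrm{diag}(\sqrt w)V$ and $\|V_w\|_F=1$. Hence
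$$|H\bullet X[w]-C\bullet X|\le2\|V_w-V_c\|_F\le2\|w-c\|_1^{1/2}. \tag{5}$$

Let $\beta=\xi^{-1}\log(2N)$. For a vector $\lambda$, put $W=\beta H+\mathrm{diag}(\lambda)$ and $P=e^W/\operatorname{tr}e^W$, and let $w$ be the diagonal of $P$. Then $P=X[w]$ for a feasible $X$. By the Gibbs variational principle, $P$ maximizes the sum of $W\bullet P$ and the von Neumann entropy over positive semidefinite matrices of trace one. That entropy lies in $[0,\log 2N]$. For an optimal $X^*$, the matrix $X^*[w]$ has the same diagonal as $P$, so $H\bullet P\ge H\bullet X^*[w]-\xi$. By (5), $X$ has error $O(\xi)$ as soon as $\|w-c\|_1\le3\xi^2$.

To reach this condition, consider $\Phi(\lambda)=\log\operatorname{tr}e^W-c\cdot\lambda$. Its gradient is $w-c$, and its second derivative in a direction $z$ is at most $\|z\|_\infty^2$ (Nesterov, 2007). We have $\Phi(0)\le2\beta$. Also $\Phi\ge-\beta$, because $\log\operatorname{tr}e^W\ge W\bullet\mathrm{diag}(c)$.

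Start at $\lambda=0$, and in each round compute $\hat w$ with $\|\hat w-w\|_1\le\xi^2$. Stop if $\|\hat w-c\|_1\le2\xi^2$. Otherwise subtract $\xi^2\operatorname{sign}(\hat w-c)$ from $\lambda$, which lowers $\Phi$ by at least $\xi^4-\xi^4/2$. There are at most $6\beta\xi^{-4}$ such updates, so the operator norm of $W$ stays below $7\beta\xi^{-2}$.

It remains to implement a round. The rows of $e^{W/2}$ have Gram matrix $e^W$ and lengths at least $e^{-\|W\|/2}$. A Taylor polynomial of degree $O(\beta\xi^{-2})$ therefore approximates each row with relative error $\xi^2/100$. Apply this polynomial to a fresh Gaussian matrix with $O(\xi^{-4}\log(N\beta/(\xi\varphi)))$ columns, using sparse matrix–vector products. By the Johnson–Lindenstrauss lemma, with probability at least $1-\varphi$ over all rounds, every inner product of two rows is preserved to within $\xi^2/10$ times the product of their lengths. The normalized squared lengths give $\hat w$. In the last round, the normalized projected rows have a Gram matrix within $O(\xi^2)$ of $X$ in every entry, and we return them. $\square$

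**Proposition 6.** *STEP1 can be carried out in $nm\,k^{O(1)}$ operations with success probability at least $0.95$. The resulting vectors have dimension $k^{O(1)}$.*

*Proof.* The gradient of $F$ has $O(nm)$ nonzero entries, of total absolute value at most $\delta^{-1}+2+2\delta\le2/\delta$. With $\Lambda=\delta^{-2}+\kappa$, we have
$$F(X+\Delta)\ge F(X)+\nabla F(X)\bullet\Delta-\tfrac12\Lambda\max_{uv}\Delta_{uv}^2 .$$
Entries of matrices in $\mathcal K$ have absolute value at most $\delta^{-2}$.

Start at $X=0$, where the gap $g=\max_{\mathcal K}F-F(X)$ is at most $2\delta^{-3}$. Proposition 5 with $\xi=\delta^4/8$, followed by scaling, gives $Y\in\mathcal K$ that maximizes $\nabla F(X)\bullet Y$ to within $\delta/4$. Replace $X$ by $(1-\alpha)X+\alpha Y$, where $\alpha=\delta^5/(8\Lambda)$. By concavity, the new gap is at most
$$(1-\alpha)g+\alpha\delta/4+2\alpha^2\Lambda\delta^{-4}=(1-\alpha)g+\alpha\delta/2 .$$
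After $J=\lceil\alpha^{-1}\log(4\delta^{-4})\rceil$ steps the gap is at most $\delta$. Take $\varphi=1/(20J)$ in each call. Gram vectors of a convex combination are obtained by scaling and concatenation. Since $\delta^{-2}\le k$ and $\log N\le k$, the bounds on time and dimension follow. $\square$

**Theorem 1 (Global guarantee at every rank).** *There is an absolute constant $C$ with the following property. For every non-negative $\mathbf A$ and every $k\ge1$, shifted projection uses $nm\,k^{O(1)}$ operations. With probability at least $0.9$, it returns a positive matrix $\mathbf B$ of rank at most $k$, with the row and column sums of $\mathbf A$, such that*
$$D_{KL}(\mathbf A;\mathbf B)\le\mathrm{OPT}_r+\log\Bigl(1+C(r-1)\sqrt{\tfrac{\log N}{k}}\Bigr)\qquad\text{for all }r\ge1 .$$

*Proof.* The output has non-negative gain. By Proposition 1, this settles $r=1$. It also settles the case $\delta>1/5$, where $r\le1+5\delta(r-1)$. In the remaining case, Propositions 2–4 and 6 show that the gain is at least $G_r-\log(1+2\delta r)-5\delta$. For $r\ge2$ and $\delta\le1/5$,
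$$(1+2\delta r)e^{5\delta}\le(1+2\delta r)(1+10\delta)\le1+22\delta(r-1).$$
Take $C=22\sqrt{C_0}$. STEP2 is a product of matrices with inner dimensions $k^{O(1)}$, and Propositions 4 and 6 bound the cost of the other steps. $\square$

### 3.4 Accuracy of Squared Projection

Squaring leaves room for a projection to only about $\sqrt r$ dimensions. To compensate, we show that an NMF has an approximate square root whose trace norm is about $\sqrt r$. Summing the square roots of its components would give this trace norm, but the Frobenius norm could be too large. We therefore use a function that is linear on small values, and bound its effect on the trace norm by the Fourier method for Schur multipliers (Bennett, 1977).

**Proposition 7.** *For $r\ge16$, some $Z$ satisfying (3) has $\sum p_{ij}\log Z_{ij}^2\ge G_r^+-2$.*

*Proof.* Let $\rho_{ij}=\sum_{l=1}^ru_{il}v_{jl}$, with $u,v\ge0$, be a balanced maximizer for $G_r^+$. The masses $\pi_l=(\sum_ia_iu_{il})(\sum_jb_jv_{jl})$ sum to one. Put $L=\sqrt r$ and $\theta=1/\log r<1/2$, and define
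$$f(w)=\min\{L^{-1/2}w,\ L^\theta w^{1/2-\theta}\},\qquad Z_{ij}=\sqrt L+\sum_lf(u_{il}v_{jl}).$$
The two branches of $f$ meet at $w=L$. Clearly $Z_{ij}\ge1$.

*Objective.* The function $f$ is concave with $f(0)=0$, and hence subadditive. Thus $Z_{ij}\ge\sqrt L+f(\rho_{ij})$. Using the first term when $\rho_{ij}\le L$ and the second otherwise, we obtain $Z_{ij}^2\ge\rho_{ij}^{1-2\theta}$. Since $G_r^+\le\log r$, the objective is at least $(1-2\theta)G_r^+\ge G_r^+-2$.

*Frobenius norm.* We have $Z_{ij}\le\sqrt L+\rho_{ij}/\sqrt L$. Proposition 1 gives $\|Z\|_2\le\sqrt L+\sqrt{r/L}=2r^{1/4}$.

*Trace norm.* Write $f(w)=\sqrt w\,g(\log(w/L))$, where $g(z)=\min\{e^{z/2},e^{-\theta z}\}$. The Fourier transform of $g$ is
$$\hat g(\omega)=\frac1{\frac12-\mathrm i\omega}+\frac1{\theta+\mathrm i\omega}=\frac{\frac12+\theta}{(\frac12-\mathrm i\omega)(\theta+\mathrm i\omega)} .$$
Its modulus is at most $1/(\max\{\frac12,|\omega|\}\max\{\theta,|\omega|\})$. Splitting the integral at $|\omega|=\theta$ and $|\omega|=\frac12$ gives
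$$\frac1{2\pi}\int|\hat g(\omega)|\,d\omega\le\frac{4+2\log(1/(2\theta))}{\pi}\le2\log\log r .$$
By Fourier inversion, with the convention $0^{1/2+\mathrm i\omega}=0$,
$$f(u_{il}v_{jl})=\frac1{2\pi}\int\hat g(\omega)L^{-\mathrm i\omega}\,u_{il}^{1/2+\mathrm i\omega}\,v_{jl}^{1/2+\mathrm i\omega}\,d\omega .$$
For fixed $l$ and $\omega$, the complex rank-1 matrix $(u_{il}^{1/2+\mathrm i\omega}v_{jl}^{1/2+\mathrm i\omega})_{ij}$ has weighted trace norm $\sqrt{\pi_l}$. The triangle inequality and $\sum_l\sqrt{\pi_l}\le\sqrt r$ now give $\|Z\|_*\le r^{1/4}+2\sqrt r\log\log r\le\tau$. $\square$

**Theorem 2 (Dimension-free guarantee).** *For rational non-negative $\mathbf A$ and $r\ge16$, squared projection runs in time polynomial in $r$ and the input length. It returns a positive matrix $\mathbf B$ of rank at most $r$ such that, with probability at least $0.9$,*
$$D_{KL}(\mathbf A;\mathbf B)\le\mathrm{OPT}_r^++\tfrac12\log r+2\log\log\log r+O(1),$$
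*where the implied constant is absolute.*

*Proof.* Let $Z$ be the solution of STEP1. Put $\hat Z_{ij}=\Pi x_i\cdot\Pi y_j$ and $V_{ij}=|x_i|^2|y_j|^2/d$, so that $\hat\rho_{ij}=\hat Z_{ij}^2+V_{ij}$. Since $Z_{ij}\ge1$, we have $V_{ij}>0$. The entrywise square of $\hat Z$ factors through the symmetric $d\times d$ matrices. Therefore
$$\operatorname{rank}\hat\rho\le d(d+1)/2+1\le d^2\le r .$$

We have $\mathbb E\hat Z_{ij}=Z_{ij}$ and $\operatorname{Var}\hat Z_{ij}\le(|x_i|^2|y_j|^2+Z_{ij}^2)/d\le2V_{ij}$. By (1) and (3),
$$\mathbb E\,\mathsf M(\hat\rho)\le\|Z\|_2^2+3\mathsf M(V)\le4\sqrt r+3\tau^2/d=O\bigl(\sqrt r(\log\log r)^2\bigr).$$
Moreover,
$$\mathbb E\frac{Z_{ij}^2}{\hat\rho_{ij}}\le\mathbb E\frac{2\hat Z_{ij}^2+2(Z_{ij}-\hat Z_{ij})^2}{\hat Z_{ij}^2+V_{ij}}\le2+4=6 .$$
By Markov's inequality, with probability at least $0.9$ we have both $\mathsf M(\hat\rho)\le20\,\mathbb E\,\mathsf M(\hat\rho)$ and $\sum p_{ij}Z_{ij}^2/\hat\rho_{ij}\le120$. On this event, Jensen's inequality and Proposition 7 give
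$$G(\hat\rho)\ge G_r^+-3-\log120-\log\bigl(20\,\mathbb E\,\mathsf M(\hat\rho)\bigr),$$
which is the stated bound.

The set (3) is convex. It contains a ball around the constant matrix $2$ and lies inside another ball, both with radii of polynomial bit length. The objective is concave and Lipschitz on it. The ellipsoid method therefore performs STEP1 in polynomial time (Grötschel et al., 1988). Rounding the vectors $x_i,y_j$ to polynomially many bits affects only the constants, and the rank bound holds exactly for the rounded vectors. $\square$

## 4 Connection between Rank Reduction and Small-Set Expansion

Both theorems lose a factor of about $r/\sqrt k$ in perplexity when the output rank is $k$. We now trace this loss to graph expansion. Rank $k$ can gain as much as $\log k$ in general, but only about half of that when the random walk defined by $\mathbf A$ spreads concentrated distributions. In this section, norms and inner products of functions are taken with respect to the stationary distribution.

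**Proposition 8.** *Let $\mathbf A_{xy}=\nu(x)P(x,y)$, where $P$ is a Markov operator reversible with respect to $\nu$. Suppose that $\|Pf\|_2^2\le K$ whenever $0\le f\le k$ and $\|f\|_1\le1$. Then $G_k\le\frac12\log(kK)+2$.*

*Proof.* Factor a balanced maximizer $\rho$ for $G_k$ as in (1), and shorten it to length $\sqrt k$. The result $\rho'$ has rank at most $k$ and satisfies $0\le\rho'\le\min\{\rho,k\}$. By (4) and Jensen's inequality, $G_k\le2+\log\sum_{xy}\mathbf A_{xy}\rho'_{xy}$.

Each row of $\rho'$ satisfies the hypothesis on $f$. Apply $P$ to every row to obtain a matrix $R$. Then $\operatorname{rank}R\le k$ and $\|R\|_2^2\le K$. The trace of a matrix is at most its trace norm, so
$$\sum_{xy}\mathbf A_{xy}\rho'_{xy}=\sum_x\nu(x)R_{xx}\le\|R\|_*\le\sqrt k\,\|R\|_2\le\sqrt{kK}.\qquad\square$$

The *expansion* of a vertex set is the probability that one stationary step leaves it, given that the step starts inside it. The *Small-Set Expansion Hypothesis* (SSEH) of Raghavendra and Steurer (2010) is the following statement. For every $\eta>0$ there is $\mu_0>0$ such that it is NP-hard to distinguish graphs in which some set of measure $\mu_0$ has expansion at most $\eta$ from graphs in which every such set has expansion at least $1-\eta$.

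We use Theorem 3.5 of Raghavendra et al. (2012). Under SSEH, for all $r\in\mathbb N$ and $\epsilon,\gamma>0$, it is NP-hard to distinguish the following cases for a weighted graph with stationary distribution $\mu$.

- The vertices split into $r$ sets of measure $1/r$, each with expansion at most $\epsilon+o(\epsilon)$, where the $o(\epsilon)$ term does not depend on $r$.
- Every set $S$ has expansion at least $1-(\Gamma_{1-\epsilon/2}(\mu(S))+\gamma)/\mu(S)$.

Here $\Gamma_\lambda(z)$ is the probability that two $\lambda$-correlated standard Gaussians both lie in a given half-line of measure $z$. Gaussian hypercontractivity gives $\Gamma_\lambda(z)\le z^{2/(1+\lambda)}$ (O'Donnell, 2014).

Fix $\epsilon$ so that $\epsilon+o(\epsilon)\le\frac12$. Write $\mathcal V$ for the vertex set and $T$ for the walk operator. We obtain an absolute constant $c\in(0,1)$ such that, for all $r$ and $\gamma$, it is NP-hard to distinguish:

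- **YES:** there is a partition $S_1,\dots,S_r$ with $\mu(S_l)=1/r$ and $\langle1_{S_l},T1_{S_l}\rangle\ge1/(2r)$ for all $l$.
- **NO:** $\langle1_S,T1_S\rangle\le\mu(S)^{1+c}+\gamma$ for every $S$.

The link between small-set expansion and hypercontractivity is known (Barak et al., 2012), and Ban et al. (2019) used it for $\ell_p$ low-rank approximation. We need a version that survives tensor powers despite the error $\gamma$.

**Proposition 9.** *There are absolute constants $q\in(1,2)$ and $C_1\ge2$ such that, in the NO case, for all $h\ge1$ and $f,g:\mathcal V^h\to[0,1]$,*
$$\langle f,T^{\otimes h}g\rangle\le C_1^h\bigl(\|f\|_q\|g\|_q+\gamma\bigr).$$

*Proof.* Put $\alpha=(1+c)/(2+c)>\frac12$, so that $(1+c)(1-\alpha)=\alpha$. Let two sets $S,S'$ have measures $u\le v$. Applying the NO condition to $S\cup S'$ gives
$$\langle1_S,T1_{S'}\rangle\le\min\{u,(2v)^{1+c}\}+\gamma\le u^\alpha(2v)^{\alpha}+\gamma\le2(uv)^\alpha+\gamma .$$
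Fix $q\in(1/\alpha,2)$. For $f:\mathcal V\to[0,1]$, Markov's inequality gives
$$\int_0^1\mu(f>z)^\alpha\,dz\le\int_0^\infty\min\{1,(\|f\|_q/z)^{q\alpha}\}\,dz=\frac{q\alpha}{q\alpha-1}\|f\|_q .$$
Integrating over the level sets of $f$ and $g$ yields
$$\langle f,Tg\rangle\le C_1\|f\|_q\|g\|_q+\gamma,\qquad C_1=2\Bigl(\frac{q\alpha}{q\alpha-1}\Bigr)^2. \tag{6}$$

We show by induction that
$$\langle f,T^{\otimes h}g\rangle\le C_1^h\|f\|_q\|g\|_q+(1+C_1+\dots+C_1^{h-1})\gamma .$$
Fix the first coordinates $x,y$, and apply the induction hypothesis to the slices $f_x,g_y$. Then average over $(x,y)$, applying (6) to the functions $x\mapsto\|f_x\|_q$ and $y\mapsto\|g_y\|_q$. These take values in $[0,1]$ and have $q$-norms $\|f\|_q$ and $\|g\|_q$, which completes the induction. The geometric sum is at most $C_1^h$. $\square$

The reduction combines two operations. Taking many steps of the walk brings the NO case under Proposition 8, but leaves only a small chance of staying inside one part in the YES case. Running many walks in parallel then makes it likely that at least one of them stays. An NMF can detect this without any increase in rank.

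**Theorem 3 (The square-root threshold).** *Assume SSEH. For every $\zeta\in(0,\frac12)$ there is $r_0$ such that the following holds for all fixed $r\ge r_0$ and $r\le k\le r^{2-2\zeta}$. Given a non-negative $\mathbf A$, it is NP-hard to find a non-negative $\mathbf B$ of rank at most $k$ with*
$$D_{KL}(\mathbf A;\mathbf B)\le\mathrm{OPT}_r^++\log\frac{r^{1-\zeta}}{\sqrt k}.$$
*The same therefore holds with $\mathrm{OPT}_r$ in place of $\mathrm{OPT}_r^+$.*

*Proof.* Put $\vartheta=2-2/q\in(0,1)$. Choose an even $t$ with $\vartheta^t\le\zeta/4$, and then $h$ with $(1-2^{-t})^h\le\zeta/4$. Both depend only on $\zeta$. Take an instance of the problem above with $\gamma=k^{-2}$, and set
$$U=T^{\otimes h},\qquad\nu=\mu^{\otimes h},\qquad\mathbf A_{xy}=\nu(x)U^t(x,y)\quad(x,y\in \mathcal V^h).$$
This matrix is computable in polynomial time.

*YES case.* Since $t$ is even, Jensen's inequality on the spectrum of $T$ gives
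$$r\langle1_{S_l},T^t1_{S_l}\rangle\ge\bigl(r\langle1_{S_l},T1_{S_l}\rangle\bigr)^t\ge2^{-t}.$$
Draw $(x,y)$ from $\mathbf A$. Independently in each coordinate, the two endpoints lie in a common part with probability at least $2^{-t}$. Hence some coordinate has this property with probability at least $1-\zeta/4$.

Let $u_l(x)$ be the fraction of coordinates of $x$ that lie in $S_l$, and define
$$\rho_{xy}=\sum_{l=1}^ru_l(x)\,\frac{1+r\,u_l(y)}2 .$$
This is an NMF of inner dimension $r$. Each $u_l$ has mean $1/r$, so $\mathsf M(\rho)=1$. Since $\sum_lu_l=1$, all entries are at least $\frac12$. When some coordinate has both endpoints in a common part, $\rho_{xy}\ge r/(2h^2)$. Therefore
$$G_r^+\ge(1-\zeta/4)\log r-\log(2h^2). \tag{7}$$

*NO case.* Let $0\le f\le k$ and $\|f\|_1\le1$. The operator $U$ preserves both conditions and contracts the $q$-norm. Apply Proposition 9 to $Uf/k$ and $f/k$, and use the interpolation inequality $\|f\|_q\le\|f\|_1^{1-\vartheta}\|f\|_2^\vartheta$. This gives
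$$\|Uf\|_2^2\le C_1^h\bigl(\|f\|_q^2+1\bigr)\le2C_1^h\max\{1,\|f\|_2^2\}^\vartheta .$$
Iterating from $\|f\|_2^2\le k$, we get $\|U^tf\|_2^2\le C_2k^{\vartheta^t}$, where $C_2=(2C_1^h)^{1/(1-\vartheta)}$ depends only on $\zeta$. Proposition 8 and $k\le r^2$ now give
$$G_k\le\tfrac12\log k+\tfrac\zeta4\log r+\tfrac12\log C_2+2. \tag{8}$$

For large $r$, (8) shows that every matrix of rank at most $k$ has gain at most $\frac12\log k+\frac\zeta3\log r$ in the NO case. In the YES case, (7) shows that a matrix $\mathbf B$ as in the statement has gain at least $\frac12\log k+\frac{2\zeta}3\log r$. Evaluating the gain of $\mathbf B$ distinguishes the two cases. $\square$

For $k=r$, Theorems 2 and 3 match. Assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best dimension-free perplexity ratio that polynomial-time rank-$r$ reduction can guarantee against NMF is $r^{1/2+o(1)}$. Theorem 3 also shows that an output rank depending only on $r$ must be at least $r^{2-o(1)}$ to give a constant ratio.

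Theorem 3 fixes $r$ while $N$ grows, so it does not exclude bounds that depend on $N$. Our last result is unconditional. It shows that even when powers of $\log N$ are allowed, the exponents in $r/\sqrt k$ cannot be improved by an argument that uses only the trace-norm bound of Proposition 1.

**Proposition 10.** *For every $\zeta\in(0,1)$ there are arbitrarily large $r$ and matrices $\mathbf A$ with $\log N\le r^\zeta$ and the following properties. Some balanced $\rho>0$ has $\|\rho\|_*\le r$ and $G(\rho)\ge(1-\zeta)\log r$. On the other hand, $G_k\le(\frac12+\zeta)\log k+2$ for every $k$.*

*Proof.* Let $\mathbf A$ be the joint law of two uniform points $x,y\in\{\pm1\}^h$ whose coordinate pairs are independent with correlation $\sqrt\zeta$. Bonami's inequality (O'Donnell, 2014) gives $\|Pf\|_2^2\le\|f\|_{1+\zeta}^2\le k^{2\zeta}$ for the functions in Proposition 8. This proves the bound on $G_k$.

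Fix an integer $t>1/\zeta$. Let $\rho^0$ be the matrix $((x\cdot y)^{2t})$, scaled so that $\mathsf M(\rho^0)=1$, and put $\rho_{xy}=(1+\rho^0_{xy})/2$. This matrix is balanced by symmetry. It is positive semidefinite with constant diagonal $\Theta(h^t)$, and that diagonal value equals $\|\rho\|_*$. Let $r=\lceil\|\rho\|_*\rceil$, so that $\log N\le r^\zeta$ for large $h$. As $h\to\infty$, we have $x\cdot y\ge\sqrt\zeta\,h/2$ with $\mathbf A$-probability tending to one, and then $\rho_{xy}=\Omega(r)$. Since $\rho\ge\frac12$ everywhere, $G(\rho)\ge(1-o(1))\log r$. $\square$

## 5 Conclusion

We have extended the global KL guarantee of the mean-field approximation from rank one to every rank, keeping the running time linear in $nm$ and preserving the row and column sums. A rank of $O(r^2\varepsilon^{-2}\log N)$ suffices to come within $\varepsilon$ of every non-negative rank-$r$ matrix. With no extra rank, the worst-case error against NMF drops from $\log r$ to $(\frac12+o(1))\log r$, which is optimal under SSEH.

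The guarantees are additive in the divergence. The exponent of $k$ in the running time is large, and we have not evaluated the algorithms experimentally. It remains open whether the factor $\log N$ can be removed from Theorem 1, and whether Theorem 2 holds with $\mathrm{OPT}_r$ in place of $\mathrm{OPT}_r^+$.

## References

- J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.
- S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. *STOC*, 2012a.
- S. Arora, R. Ge, and A. Moitra. Learning topic models – going beyond SVD. *FOCS*, 2012b.
- S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.
- F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.
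- B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.
- G. Bennett. Schur multipliers. *Duke Mathematical Journal*, 1977.
- Y. Cao and Y. Xie. Poisson matrix recovery and completion. *IEEE Transactions on Signal Processing*, 2016.
- H. Fawzi, J. Gouveia, P. Parrilo, R. Robinson, and R. Thomas. Positive semidefinite rank. *Mathematical Programming*, 2015.
- R. Foygel, R. Salakhutdinov, O. Shamir, and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. *NeurIPS*, 2011.
- K. Ghalamkari and M. Sugiyama. Fast rank reduction for non-negative matrices via mean field theory. arXiv:2006.05321, 2020.
- K. Ghalamkari and M. Sugiyama. Fast Tucker rank reduction for non-negative tensors using mean-field approximation. *NeurIPS*, 2021.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
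- L. T. K. Hien and N. Gillis. Algorithms for nonnegative matrix factorization with the Kullback–Leibler divergence. *Journal of Scientific Computing*, 2021.
- N.-D. Ho and P. Van Dooren. Non-negative matrix factorization with fixed row and column sums. *Linear Algebra and its Applications*, 2008.
- K. Huang and N. D. Sidiropoulos. Kullback–Leibler principal component for tensors is not NP-hard. *Asilomar Conference*, 2017.
- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. arXiv:2010.00064, 2020.
- T. Lee and A. Shraibman. An approximation algorithm for approximation rank. *CCC*, 2009.
- Y. T. Lee and S. Padmanabhan. An $\tilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. *COLT*, 2020.
- D. Lesens, J. E. Cohen, and B. Uçar. An efficient Newton algorithm for nonnegative matrix factorization with the Kullback–Leibler divergence. arXiv:2607.13919, 2026.
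- Yu. Nesterov. Smoothing technique and its applications in semidefinite optimization. *Mathematical Programming*, 2007.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. *STOC*, 2010.
- P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. *CCC*, 2012. Theorem numbering as in arXiv:1011.2586.
- A. Vandaele. Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874, 2026.
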